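# Exact Worst-Case Confidence for Adaptive Multistage Sampling and Aggregation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Network usage records are often sampled, aggregated and sampled again. Cohen, Duffield, Lund and Thorup proved a Chernoff bound for any fixed tree of such operations, governed by the largest sampling threshold τ. We ask which arrangement of operations is actually the worst, and how often it errs.

We answer exactly for adaptive pipelines. These may aggregate records, and may sample or randomly round them without bias, provided that every uncertain value is at most a fixed τ. For every input and every error size, overcounting is made most likely by always perturbing the heaviest unsettled record, and undercounting by always perturbing the lightest, in the limit of small steps. Aggregation is never needed. We obtain explicit worst-case tails and the best one-sided confidence limits that depend only on the estimate and τ. At multiples of τ, no pipeline has more than twice the tail probability of a single threshold sample of the same input. If rounding is forbidden, the bounds remain tight up to a shift of 3τ.

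The two tails behave differently. Over inputs of a given total, resampling adds nothing to the risk of overcounting, but it does raise the risk of undercounting above the exact one-pass value.

**Categories and Subject Descriptors:** C.2.3 [Network Operations]: Network monitoring; G.3 [Probability and Statistics]

**General Terms:** Measurement, Theory

**Keywords:** Threshold Sampling, Aggregation, Confidence Limits, Stochastic Control

## 1. INTRODUCTION

### 1.1 Motivation

A byte count may pass through packet sampling at a router, aggregation into a flow record, and further sampling at a collector and in an archive. Cohen, Duffield, Lund and Thorup [4] showed that the length of this chain does not affect the Chernoff bound. Measure weights in units of the largest threshold τ. If the true total is $m$, the estimate at the root of any sampling tree strays as far as $a$ with probability at most

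$$e^{a-m}(m/a)^a. \tag{1}$$

This bound does not say which pipelines are dangerous, and its slack is paid for in extra samples. It also assumes that the tree is fixed beforehand. In practice, flow timeouts depend on which packets were sampled, and caches raise their thresholds when they fill up.

We therefore let an adversary run the pipeline. It sees every outcome and then decides what to aggregate, what to sample and when to stop. Its state is the whole list of current weights, so it faces a control problem of unbounded dimension. Nevertheless, a simple rule solves that problem.

### 1.2 Contribution and Outline

(i) Section 2 defines adaptive pipelines with a fixed bound τ on uncertain values. They include sampling trees, and also allow randomized rounding.

(ii) Section 3 gives the exact extremal tails of this class, for each input (Theorem 1) and for the worst input of a given total (Theorem 2). It then derives a factor-two comparison with one sampling stage (Theorem 3) and optimal one-sided confidence limits (Theorem 4).

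(iii) Section 4 applies the bounds to VarOpt reservoirs, to priority sampling on the event that its thresholds stay below τ, and to traffic that reacts to the sampler.

(iv) Section 5 compares the results with (1) and with the exact one-pass bounds. Two passes of ordinary threshold sampling already violate the one-pass lower-tail bound (Theorem 5).

Section 6 concludes, and Section 7 contains the main proofs.

### 1.3 Related Work

Thorup [15] derived Chernoff confidence intervals for threshold and priority sampling. The multistage analysis of [4] uses a bounding function that neither aggregation nor sampling can increase in expectation. We keep that plan, which is also the verification method of gambling theory [6], and identify the least such function for each tail event. The resparsification game of Kyng, Pachocki, Peng and Sachdeva [10] also lets an adversary resample items. It yields matrix bounds up to constants and has no aggregation.

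The closest exact result is due to Storopoli [14]. He determines both extremal tails for sums of adapted $[0,1]$ variables under a constraint on the sum of conditional means, sharpening Freedman's inequalities [8]. In our terms this is the *one-pass* case, where nothing is randomized twice. Our function $V$ is his upper-tail value, and he traces its extremal strategy to Derman, Lieberman and Ross and to Rosen. What is new about $V$ is that it remains valid under arbitrary resampling and aggregation. His lower-tail value does not, and our function $U$ replaces it.

The factor two in Theorem 3 comes from Lévy's median argument, which [14] uses for one pass. Theorem 1 is what allows us to apply it after aggregation. Bentkus [1] earlier gave a binomial comparison with factor $e$ for one pass with deterministic conditional means.

Moving one of several martingales at a time is the optimal switching problem of Mandelbaum, Shepp and Vanderbei [11, 16]. Following the leader is a familiar policy for bandits [12] and sequential search [13]. Those works have different objectives from the first passage of the sum studied here.

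## 2. ADAPTIVE PIPELINES

### 2.1 Terminology

The threshold τ is fixed in advance, and **we scale weights so that τ = 1**. Fix a traffic class. The *state* is the finite multiset of nonnegative weights of its records, including records that have yet to arrive. A **pipeline** performs a sequence of steps. Each is chosen using the whole past, and is of one of three kinds.

- **Randomization.** A weight $x\le1$ is replaced by a random value in $[0,1]$ with conditional mean $x$.
- **Aggregation.** Any two weights are replaced by their sum.
- **Transfer.** Weights $y\le x\le1$ are replaced by $y-c$ and $x+c$, where $0\le c\le\min\{y,1-x\}$.

The estimate $X_t$ is the total weight after $t$ steps, so $X_0$ is the true usage. We bound the probability that $X_t$ *ever* reaches a given level. Since a pipeline may stop at that moment, the supremum is the same for the final estimate of a finite pipeline.

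For a vector $x$, write $|x|$ for the sum of its entries and $x\wedge z$ for its entrywise minimum with $z$. Write $x^\circ$ for $x$ with one largest entry deleted, and $r_x(z)=\#\{i:x_i\ge z\}$. The empty vector has maximum 0.

### 2.2 Examples

(i) *Threshold sampling* with threshold $z\le1$ replaces $x<z$ by $z$ with probability $x/z$, and by 0 otherwise. Sampling several records independently is a sequence of such steps.

(ii) *Sampling trees* [4] give a pipeline for each component of their vector weights. Whenever $p(x)<1$, component $i$ moves to 0 or to $x^{(i)}/p(x)$, which is at most its generalized threshold. The topology and the probability functions may now depend on earlier outcomes.

(iii) *Randomized rounding* moves a weight without bias to one of two nearby values in $[0,1]$.

(iv) *Pivotal sampling* [2, 5] with threshold $z\le1$ replaces weights $x,y\le z$ by $\min\{z,x+y\}$ and $(x+y-z)_+$, in a random order that preserves both means. If just one of the two records is in our class, this is a randomization. If both are, it is a transfer.

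## 3. ANALYSIS OF ADAPTIVE PIPELINES

### 3.1 The Worst Pipeline for a Given Input

It suffices to treat inputs $x\in[0,1]^n$. Heavier records are never randomized, so their total can be subtracted from the target level.

Call a weight *unsettled* if it lies strictly between 0 and 1. The **leader rule** at resolution $M$ first rounds each weight, without bias, to an adjacent multiple of $1/M$. It then repeatedly moves a largest unsettled weight by $\pm1/M$ on a fair coin toss. The **laggard rule** moves a smallest unsettled weight instead.

**THEOREM 1.** *There is a unique family of continuous functions $F_a$ on the cubes $[0,1]^n$, for $a\in\mathbb R$ and $n\ge0$, such that $F_a(x)=1$ when $|x|\ge a$, and*

$$F_a(x)=\int_0^{\max x} r_x(z)\,\frac{F_{a-1}\big((x\wedge z)^\circ\big)-F_a(x\wedge z)}{\min\{1-z,\ a-|x\wedge z|\}}\,dz \tag{2}$$

*when $|x|<a$ and $\max x<1$. Over all pipelines with input $x\in[0,1]^n$,*

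$$\sup\Pr[\exists t: X_t\ge a]=F_a(x),\qquad \sup\Pr[\exists t: X_t\le a]=F_{n-a}(\mathbf 1-x). \tag{3}$$

*As $M\to\infty$, the leader rule approaches the first supremum and the laggard rule the second, for every $a$.*

Neither rule depends on $a$, and neither aggregates. Equation (2) is a linear differential equation along the path $z\mapsto x\wedge z$, driven by the solution in one dimension fewer. For example, it gives $F_2(z,z,z)=3z^2-z^3$ for $z\le1/2$.

### 3.2 The Worst Input

Usually the individual weights are unknown. Let $V(m,a)$ and $U(m,a)$ be the suprema of the first and second probabilities in (3), taken over all pipelines and all inputs of total $m$, with weights of any size. Then $V=1$ if $m\ge a$, and $U=1$ if $m\le a$.

For $t>a>0$, let $t^*\in(0,a)$ be the solution of $t^*e^{-t^*/a}=te^{-t/a}$. For $a=0$, put $t^*=0$.

**THEOREM 2.** *(i) For $0\le m<a$,*

$$V(m,a)=\int_0^m\frac{V(t,a-1)-V(t,a)}{\min\{1,a-t\}}\,dt. \tag{4}$$

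*This value is approached by one pass of threshold sampling with adaptive thresholds.*

*(ii) For $m>a\ge0$, with $k=\lfloor a\rfloor$ and $\theta=k+1-a$,*

$$U(m,a)=\int_m^\infty (t-m)\,\frac{e^{-t}t^k}{k!}\cdot\frac{1-(t^*/t)^\theta}{\theta}\,dt. \tag{5}$$

Equation (4) gives $V(m,a)=m/a$ for $a\le1$. For $a>1$ it gives $V(m,a)=\int_0^m e^{t-m}V(t,a-1)\,dt$ up to $m=a-1$, after which $V$ rises linearly to 1 at $m=a$.

The pairing of $t^*$ with $t$ also occurs in [4], where it relates the two ends of a Chernoff interval around the estimate $a$.

### 3.3 Comparison with a Single Stage

Let $N_x$ be the estimate from one threshold sample of $x$ with threshold 1. It is a sum of independent Bernoulli variables with means $x_i$. Let $\Pi_m$ be Poisson with mean $m$.

**THEOREM 3.** *Let $k$ be an integer and $x\in[0,1]^n$.*

*(i) Every pipeline with input $x$ satisfies*

$$\Pr[\exists t:X_t\ge k]\le2\Pr[N_x\ge k],\qquad \Pr[\exists t:X_t\le k]\le2\Pr[N_x\le k].$$

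*(ii) The pipeline that samples each record once with threshold 1, in any fixed order, satisfies*

$$\Pr[\exists t:X_t\ge k-2]\ge\min\{1,2\Pr[N_x\ge k]\},$$
$$\Pr[\exists t:X_t\le k+2]\ge\min\{1,2\Pr[N_x\le k]\}.$$

*(iii) For $k\ge0$,*

$$\min\{1,2\Pr[\Pi_m\ge k+2]\}\le V(m,k)\le2\Pr[\Pi_m\ge k],$$
$$\min\{1,2\Pr[\Pi_m\le k-2]\}\le U(m,k)\le2\Pr[\Pi_m\le k].$$

The leader and laggard rules use rounding. Parts (i) and (ii) show that little depends on this. On every input, threshold sampling with a stopping rule matches the probabilities in (3) once the level is relaxed by 3τ.

### 3.4 Confidence Limits

For $0<\varepsilon<1$ and an estimate $y\ge0$, define

$$m_-(y)=\inf\{m:V(m,y)>\varepsilon\},\qquad m_+(y)=\sup\{m:U(m,y)>\varepsilon\}.$$

**THEOREM 4.** *(i) For every pipeline with true total $m$, each of the events $\{\exists t:m<m_-(X_t)\}$ and $\{\exists t:m>m_+(X_t)\}$ has probability at most $\varepsilon$.*

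*(ii) Suppose that a function $g$ of the final estimate is a lower confidence limit with error at most $\varepsilon$ for all inputs and all finite pipelines. Then $g\le m_-$ everywhere. Likewise, every such upper limit is at least $m_+$.*

*(iii) As $y\to\infty$, $m_\pm(y)=y\pm\big(\Phi^{-1}(1-\varepsilon/2)+o(1)\big)\sqrt y$, where $\Phi$ is the standard normal distribution function.*

PROOF. (i) If $m<m_-(X_t)$, then $X_t$ lies in the half-line $\{y:V(m,y)\le\varepsilon\}$. Each closed half-line inside it is visited with probability at most $\varepsilon$. The same then holds for their increasing union. The other side is symmetric.

(ii) Suppose $g(y)>m_-(y)$. If $g(y)>y$, then $g$ fails on an input of total $y$ that is left alone. Otherwise there is $m<g(y)\le y$ with $V(m,y)>\varepsilon$.

By Theorem 1, for large $M$ there is a grid input of total $m+o(1)$ from which the leader rule hits $\lceil yM\rceil/M$ with probability above $\varepsilon$. Multiply all weights and steps by $yM/\lceil yM\rceil\le1$. Stop at the hit, or after sufficiently many steps. The output is exactly $y$ with probability above $\varepsilon$, while the true total is below $g(y)$. This is a contradiction. For upper limits use the laggard rule, with no rescaling if $y=0$.

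(iii) By Theorem 3(iii) and the central limit theorem, both $V(m,m+c\sqrt m)$ and $U(m,m-c\sqrt m)$ tend to $2(1-\Phi(c))$ for each $c>0$. Both $V$ and $U$ are monotone in each argument, so these limits can be inverted. □

## 4. APPLICATIONS

The last two applications use properties of $F_a$ proved in Section 7.2: it is continuous, concave in each entry, and not increased by transfers.

### 4.1 VarOpt Reservoirs with Aggregation

A VarOpt reservoir [3] of capacity $K$ reduces $K+1$ records to $K$, using the threshold $z$ with $\sum_i\min\{1,w_i/z\}=K$. Exactly one record is dropped, so the inclusion probabilities determine the law of the step. It can therefore be carried out by pivotal steps.

These steps preserve the total weight $W$ of all traffic, which gives $z\le W/K$. So the upper bounds of Section 3 hold with $\tau=W/K$ for any adaptive arrangement of such reservoirs. Records with a common key may be aggregated at any time.

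### 4.2 Multistage Priority Sampling

Priority sampling [7] is listed as future work in [4]. A stage draws fresh independent uniforms $u_i$. For a level $z$, let $Z(z)$ be the list with entries $\max\{w_i,z\}\,I(w_i/u_i>z)$. The output is $Z(\hat z)$, where $\hat z$ is the first level with at most $K$ survivors.

Conditionally on the past, passing from $Z(z)$ to $Z(z')$ with $z<z'\le1$ is independent threshold sampling. Raise the level in steps of $1/M$ until it reaches 1 or at most $K$ records survive. This is a pipeline. By right continuity, its output converges to $Z(\min\{\hat z,1\})$ as $M\to\infty$. Since $F_a$ is bounded and continuous, a priority stage capped at level 1 cannot increase its expectation. The same holds for the undercount function.

Hence our upper bounds apply, with any aggregation between stages, to the event that *the estimate reaches the given level and every priority threshold is at most τ*. Here τ must still be fixed beforehand. We do not claim that the observed threshold can be substituted for it.

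### 4.3 Traffic That Reacts to the Sampler

Suppose that input weights are chosen online from a fixed budget $m$, and count the unspent budget $r$ as part of $X_t$. Put

$$G(x,r)=\lim_{n\to\infty}F_a(x,r/n,\dots,r/n),$$

with $n$ copies of $r/n$. The limit is monotone, and $G$ inherits concavity in each entry of $x$ and monotonicity under transfers.

Equal weights maximize $F_a$ among weights with a given sum. So releasing a weight $w\le\min\{1,r\}$ gives $G((x,w),r-w)\le G(x,r)$. Thus $G$ is a supermartingale starting at $V(m,a)$, and the bound $V$ still holds. The same argument applies to $U$. In particular the one-pass model of [14] is covered, and Theorem 2(i) identifies $V$ with its upper-tail value.

## 5. EVALUATION

### 5.1 Width of the Intervals

The table takes $\varepsilon=5\%$ on each side, in units of τ. It compares the limits from (1) with those from the Poisson upper bounds of Theorem 3(iii).

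| Estimate | From (1) | From Theorem 3(iii) |
|---|---|---|
| 1 | [0.019, 5.74] | [0.025, 5.57] |
| 10 | [4.11, 19.85] | [4.80, 18.39] |
| 100 | [77.5, 126.5] | [81.4, 121.6] |

The optimal limits lie inside the last column. At estimate 1, equations (4) and (5) give approximately $[0.05,4.93]$.

For large estimates the half-width falls from $2.448\sqrt y$ to $1.960\sqrt y$. When records are light compared with τ, the same relative width therefore needs about 36% fewer samples.

### 5.2 The Cost of a Second Pass

For an integer $k\ge0$ and $m=k+d>k$, Storopoli [14, Theorems 4 and 9] proves that the supremum of the one-pass probability of an estimate at most $k$ is

$$H_k(d)=\sum_{j=0}^k\frac{d(d+j)^{j-1}}{j!}\,e^{-(d+j)}.$$

It is approached by sampling tiny records with threshold 1 and stopping when the total falls to $k$.

**THEOREM 5.** *For every integer $k\ge1$ and every $d\ge1/2$, some pipeline with total $k+d$ outputs at most $k$ with probability greater than $H_k(d)$. It uses only threshold sampling, and samples each record at most twice.*

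PROOF. All probabilities below are limits as the input records become tiny.

First let $k=1$ and $d=1/2$. Sample the records in turn with threshold $1/2$, and stop if the total falls to 1. Measure processed weight in half units $s\in[0,3]$. The survivors then form a Poisson process of rate one. We stop at $s=1$ with probability $e^{-1}$, and at $s=2$ with probability $e^{-2}$. The probability of passing both points and finishing with $n\ge2$ survivors is $e^{-3}(3^n-2^n-n)/n!$.

Now sample $n-2$ of the survivors with threshold 1. Stop if all of them are dropped, and otherwise sample the last two as well. The output is at most 1 with probability $(n+2)2^{-n}$. Summing over $n$, the overall probability is

$$e^{-1}+\tfrac72e^{-3/2}-2e^{-2}-\tfrac74e^{-5/2}>0.734,$$

whereas $H_1(1/2)<0.719$.

In general, follow the one-pass rule until weight $3/2$ remains unprocessed. With positive probability it has not stopped and has exactly $k-1$ survivors. Continuing would then succeed with probability $H_1(1/2)$, so switching to the scheme above does strictly better. □

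## 6. CONCLUSIONS

For adaptive pipelines with a fixed threshold bound, we have found the exact extremal tails on every input, the rules that approach them, and the optimal one-sided confidence limits.

Our sharpness claims concern this adaptive class, and a fixed tree may obey smaller bounds. When rounding and transfers are forbidden, the worst-case overcount probability is still exactly $V$, but we locate the undercount tail only to within a shift of 3τ. We have not determined the optimal two-sided interval.

## 7. EXTREMAL PIPELINES: MATHEMATICAL DETAIL

### 7.1 The Leader Walk on a Grid

Fix $M\ge2$, and in this subsection take vectors with entries in $\{0,\dots,M\}$. The *leader walk* moves a largest entry among those in $\{1,\dots,M-1\}$ by $\pm1$, with equal probabilities, until no such entry remains. It terminates almost surely.

For an integer $A$, let $P_A(x)$ be the probability that the total is ever at least $A$. This function is symmetric, equals 1 when $|x|\ge A$, and satisfies

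$$P_A(0,v)=P_A(v),\qquad P_A(M,v)=P_{A-M}(v).$$

We use one further property repeatedly.

> **Affinity.** If $\max\{1,\max v\}\le t\le b=\min\{M,A-|v|\}$, then $s\mapsto P_A(s,v)$ is affine on $\{t-1,\dots,b\}$.

Indeed, for $t\le s<b$ the target has not been reached, and the walk may move the first entry.

Our aim is to show that moving any other entry is no better. We begin with the slope in the leader's direction.

Call $v$ *$A$-admissible* if $\max\{1,\max v\}+|v|\le A$, and let $\lambda_A(v)$ be the slope of the affine function above. For $v\ne0$, let $v^-$ be $v$ with one largest entry reduced by 1. For $A\ge1$, let $R\in\{1,\dots,M\}$ be congruent to $A$ modulo $M$. All inductions below run over all $A\ge1$ simultaneously.

**LEMMA 1.** *Let $v\ne0$ be $A$-admissible. Put $t=\max v$ and $q=1/(M-t+1)$. Then*

$$\lambda_A(v)=\begin{cases}\lambda_A(v^-), & |v|>A-M,\\ (1-q)\lambda_A(v^-)+q\,\lambda_{A-M}(v^\circ), & |v|\le A-M.\end{cases} \tag{6}$$

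PROOF. Let $b=\min\{M,A-|v|\}\ge t$. The function $\delta(s)=P_A(s,v)-P_A(s,v^-)$ is affine on $\{t-1,\dots,b\}$. Write $v=(t,v^\circ)$ and exchange the first two arguments of $P_A$. This gives

$$\delta(t)=\lambda_A(v),\qquad \delta(t-1)=\lambda_A(v^-).$$

If $|v|>A-M$, then $b<M$ and $P_A(b,v)=1=P_A(b+1,v^-)$. Hence $\delta(b)=\lambda_A(v^-)$, and $\delta$ is constant.

Otherwise $b=M$, the vector $v^\circ$ is $(A-M)$-admissible, and

$$\delta(M)=P_{A-M}(t,v^\circ)-P_{A-M}(t-1,v^\circ)=\lambda_{A-M}(v^\circ).$$

Interpolating between $t-1$ and $M$ gives (6). □

**LEMMA 2.** *Let $v$ be $A$-admissible.*

*(i) $0\le\lambda_A(v)\le1/R$.*

*(ii) If $v\ne0$, then $\lambda_A(v^-)\le\lambda_A(v)$.*

*(iii) If $v\neq0$ and $|v|\le A-M$, then $\lambda_A(v)\le\lambda_{A-M}(v^\circ)$.*

PROOF. By gambler's ruin, $\lambda_A(0)$ is $1/A=1/R$ if $A\le M$, and is 0 otherwise. Part (i) now follows from (6).

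For (ii) and (iii), induct on $|v|$. By (6), it is enough to show that $\lambda_A(v^-)\le\lambda_{A-M}(v^\circ)$ when $|v|\le A-M$. If $v^-=0$, the left side vanishes because $A>M$. Otherwise, (iii) for $v^-$ gives

$$\lambda_A(v^-)\le\lambda_{A-M}\big((v^-)^\circ\big).$$

If $v$ has a unique largest entry, then $(v^-)^\circ=v^\circ$ up to order, and we are done. If not, then $(v^-)^\circ=(v^\circ)^-$, and we apply (ii) to $v^\circ$. □

For $x_j\ge1$, let

$$L_j^A(x)=P_A(x)-P_A(x-e_j)$$

be the loss from removing one unit of entry $j$. The next lemma says that a unit is worth least on the largest entry.

**LEMMA 3.** *If $|x|\le A$ and $x_j\ge1$, then $\lambda_A(x^\circ)\le L_j^A(x)\le1/R$. The first inequality is an equality when $x_j=\max x$.*

PROOF. Write $x=(t,v)$ with $t=\max x$. Then $v=x^\circ$ is $A$-admissible. If $x_j=t$, use the definition of $\lambda_A$ and Lemma 2(i).

Otherwise $j$ indexes an entry of $v$, and we induct on $|x|$. With $b=\min\{M,A-|v|\}$, the function $\ell(s)=P_A(s,v)-P_A(s,v-e_j)$ is affine on $\{t-1,\dots,b\}$. We must bound $\ell(t)$. The induction hypothesis gives $\ell(t-1)\le1/R$ and

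$$\ell(t-1)\ge\begin{cases}\lambda_A(v), & \max v<t,\\ \lambda_A(v^-), & \max v=t.\end{cases} \tag{7}$$

*Case $|v|>A-M$.* By (6), both bounds in (7) equal $\lambda_A(v)$. Since $P_A(b,v)=1=P_A(b+1,v-e_j)$, we have $\ell(b)=\lambda_A(v-e_j)$. Computing $1-P_A(t-1,v-e_j)$ in two ways gives

$$(b-t+2)\,\ell(b)=(b-t+1)\,\lambda_A(v)+\ell(t-1).$$

So both endpoint values of $\ell$ lie in $[\lambda_A(v),1/R]$, and hence so does $\ell(t)$.

*Case $|v|\le A-M$.* Now $b=M$. By induction, $\ell(M)=L_j^{A-M}(v)$ lies in $[\lambda_{A-M}(v^\circ),1/R]$. This settles the upper bound.

If $\max v<t$, both endpoint values are at least $\lambda_A(v)$, by (7) and Lemma 2(iii). If $\max v=t$, then with $q$ as in Lemma 1,

$$\ell(t)=(1-q)\ell(t-1)+q\,\ell(M)\ge(1-q)\lambda_A(v^-)+q\,\lambda_{A-M}(v^\circ)=\lambda_A(v).\qquad\square$$

Write $\Delta_jP(x)=P(x+e_j)-2P(x)+P(x-e_j)$.

**THEOREM 6.** *Let $A\ge1$.*

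*(i) If $1\le x_j\le x_i$, then $0\le L_i^A(x)\le L_j^A(x)\le1/R$.*

*(ii) If $0<x_j<M$, then $\Delta_jP_A(x)\le0$.*

PROOF. Both parts are proved by induction on $|x|$.

(i) If $|x|>A$, all losses vanish. Otherwise Lemmas 2 and 3 give the outer inequalities, and also the middle one when $x_i=\max x$.

So let $x=(t,v)$ with $t=\max x>x_i$. The difference

$$L_j^A(s,v)-L_i^A(s,v)=P_A(s,v-e_i)-P_A(s,v-e_j)$$

is affine on $\{t-1,\dots,b\}$, where $b=\min\{M,A-|v|+1\}\ge t$. At $t-1$ it is nonnegative by induction. If $b=A-|v|+1$, it vanishes at $b$. Otherwise $b=M$, and it is nonnegative there by induction applied to $v$ and $A-M$. Hence it is nonnegative at $t$.

(ii) If $|x|\ge A$, the claim follows from $P_A\le1$. Assume $|x|<A$. If some entry equals $M$, delete it and use induction. Otherwise, if $x_j=\max x$, then $\Delta_jP_A(x)=0$.

There remains the case $x=(t,v)$ with $x_j<t=\max x<M$. All entries of $v\pm e_j$ are at most $t$. So $s\mapsto\Delta_jP_A(s,v)$ is affine on $\{t-1,\dots,b\}$, where $b=\min\{M,A-|v|-1\}\ge t$. By induction it is nonpositive at $t-1$, and also at $b$ if $b=M$.

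If $b<M$, the vector $y=(b,v)$ has total $A-1$. Then $P_A(y+e_1)=P_A(y+e_j)=1$ and $\Delta_1P_A(y)=0$. By (i),

$$\Delta_jP_A(y)=\Delta_jP_A(y)-\Delta_1P_A(y)=L_1^A(y)-L_j^A(y)\le0.$$

Both endpoint values are nonpositive, and the claim follows. □

### 7.2 The Bounding Function

**LEMMA 4.** *Let $A=\lceil aM\rceil$. As $M\to\infty$, $P_A(\lfloor Mx\rfloor)$ converges uniformly on each cube $[0,1]^n$. The limits $F_a$ form the unique family described in Theorem 1.*

*Each $F_a$ is symmetric, nondecreasing, concave in each entry, and not increased by transfers. It satisfies $F_a(0,x)=F_a(x)$ and $F_a(1,x)=F_{a-1}(x)$. It is Lipschitz in the $\ell_1$ norm with constant $1/f$, where $f=a+1-\lceil a\rceil$.*

PROOF. For $a\le0$ everything equals 1, so let $a>0$. Then $R=\lceil fM\rceil$. By Theorem 6(i), the rescaled grid functions are $(1/f)$-Lipschitz. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence that converges uniformly, simultaneously for the levels $a,a-1,\dots$ and all dimensions up to $n$.

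Any such limit has the listed properties. Concavity comes from Theorem 6(ii). For transfers, suppose $i\ne j$ and $1\le y_j\le y_i<M$. Theorem 6(i), applied at $y+e_i$, gives $P_A(y+e_i-e_j)\le P_A(y)$, and this can be iterated. Rounding entries upward shows that $F_a(x)=1$ when $|x|\ge a$.

For a grid vector $w\ne0$ with $|w|<A$ and $\max w<M$, affinity gives

$$P_A(w)-P_A(w^-)=\frac{P_{A-M}(w^\circ)-P_A(w)}{\min\{M-\max w,\ A-|w|\}}. \tag{8}$$

Here the value at the upper endpoint is $P_{A-M}(w^\circ)$ in either case, because this equals 1 if the target is reached before $M$.

Let $|x|<a$ and $\max x<1$. Sum (8) along the chain $y,y^-,\dots,0$ starting from $y=\lfloor Mx\rfloor$. There are $r_y(t)$ terms with $\max w=t$, and in each of them $w$ is within 1 of $y\wedge t$ in every entry. The sum is thus a Riemann sum for (2), and every subsequential limit satisfies (2).

Given the functions in dimension $n-1$, equation (2) is a linear Volterra equation with bounded coefficients for $z\mapsto F_a(x\wedge z)$. Its solution is unique, and continuity determines the values with $\max x=1$. Induction on $n$ gives uniqueness of the family, and hence convergence of the whole sequence. □

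PROOF OF THEOREM 1. Represent the state by a vector $\xi_t\in[0,1]^n$ with $|\xi_t|=X_t$. A record of weight at most 1 occupies one entry. A heavier record occupies a group of entries that sum to its weight. Unused entries are zero.

An aggregation with sum at most 1 is then a transfer. Any other aggregation only joins groups, and leaves $\xi_t$ unchanged. By Lemma 4 and Jensen's inequality, $F_a(\xi_t)$ is a nonnegative supermartingale. It equals 1 whenever $X_t\ge a$, so optional stopping gives $\Pr[\exists t:X_t\ge a]\le F_a(x)$. The uniform convergence in Lemma 4 shows that the leader rule approaches this bound.

The reflection $\xi\mapsto\mathbf 1-\xi$ preserves randomizations and transfers, and exchanges the leader and laggard rules. This gives the second identity in (3). □

### 7.3 Evaluating the Worst Input

Any input of total $m$ can be obtained by aggregation from a vector in some cube. We may pad that vector with zeros, and it can then be obtained by transfers from the constant vector of the same total. Therefore

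$$V(m,a)=\lim_{n\to\infty}F_a\big(\tfrac mn,\dots,\tfrac mn\big),\qquad U(m,a)=\lim_{n\to\infty}F_{n-a}\big(1-\tfrac mn,\dots,1-\tfrac mn\big), \tag{9}$$

where the vectors have $n$ entries. Both sequences are nondecreasing.

PROOF OF THEOREM 2. (i) Put $\varphi_{n,a}(m)=F_a(m/n,\dots,m/n)$. For $m<\min\{a,n\}$, equation (2) reads

$$\varphi_{n,a}(m)=\int_0^m\frac{\varphi_{n-1,a-1}(t-t/n)-\varphi_{n,a}(t)}{\min\{1-t/n,\ a-t\}}\,dt.$$

The Lipschitz constant in Lemma 4 does not depend on $n$. Letting $n\to\infty$ gives (4), which determines $V$ by induction on $\lceil a\rceil$.

For the one-pass claim, start the leader walk from $\lfloor mM\rfloor$ entries equal to 1, leaving any remaining weight untouched. Once started, an entry remains a leader until it reaches 0, reaches $M$, or completes the target. Its net movement is one threshold sampling step. Summing (8) along these all-ones vectors gives a Riemann sum for (4). The compactness and uniqueness argument of Lemma 4 shows that the success probability tends to $V(m,a)$.

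(ii) Put $u_n(z)=F_{n-a}(1-z,\dots,1-z)$, so that $u_n(z)=1$ when $nz\le a$. For $n\ge k+1$, equation (2) shows that $u_n$ is continuously differentiable on $(a/n,1]$, with

$$u_n'(z)=\frac{n\,(u_n(z)-u_{n-1}(z))}{\min\{z,\ nz-a\}},\qquad u_n(1)=0. \tag{10}$$

Since $u_k=1$, we get $u_{k+1}(z)=(k+1)(1-z)/\theta$ on this interval.

Let $n\ge k+2$. Then $u_n'(1)=0$. On $(a/n,a/(n-1)]$, equation (10) makes $1-u_n$ proportional to $nz-a$, so $u_n$ is affine there. For $z>a/(n-1)$ it gives

$$u_n(z)=\int_z^1nw^{n-1}u_{n-1}(z/w)\,dw.$$

Inductively $u_{n-1}'$ is Lipschitz on the range used, so we may differentiate twice:

$$u_n''(z)=\int_z^1nw^{n-3}u_{n-1}''(z/w)\,dw-nz^{n-2}u_{n-1}'(1). \tag{11}$$

We now interpret this second derivative as a probability. For $l\ge k$, place $l$ independent uniform points in $[0,1/z]$, and let $N(s)$ count those in $[0,s]$. Define

$$p_l(z)=\Pr\big[N(1)=k,\ \text{and } N(s)+1>as\text{ for all }s\in[1,1/z]\big].$$

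This vanishes for $z\le a/(l+1)$. For larger $z$ we have $p_k(z)=z^k$, and for $l>k$, conditioning on the largest point $w/z$ gives

$$p_l(z)=\int_z^1lw^{l-1}p_{l-1}(z/w)\,dw.$$

Compare this with (11). The boundary term there supplies the case $n=k+2$ and vanishes afterwards. By induction,

$$u_n''=\frac{n(n-1)}{\theta}\,p_{n-2}\quad\text{almost everywhere on }(a/n,1).$$

Integrating twice from 1, we obtain for $a<m<n$

$$u_n(m/n)=\frac{n-1}{n\theta}\int_m^n(t-m)\,p_{n-2}(t/n)\,dt. \tag{12}$$

Fix $t>a$. On bounded intervals, the points defining $p_{n-2}(t/n)$ converge in total variation to a Poisson process of rate $t$. A violation of the constraint in $[j,j+1]$ forces $N(j)\le a(j+1)$. Since $N(j)$ is binomial with mean $(1-2/n)tj$, this has probability exponentially small in $j$, uniformly for large $n$. Hence, writing $N'$ for a Poisson process of rate $t$,

$$p_{n-2}(t/n)\longrightarrow\frac{e^{-t}t^k}{k!}\,\Pr[\,as-N'(s)<\theta\text{ for all }s\ge0\,].$$

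If $a=0$, the last probability is 1. If $a>0$, put $\rho=\log(t/t^*)$. Then $a\rho=t(1-e^{-\rho})$, so $\exp\{\rho(as-N'(s))\}$ is a martingale. It has no upward jumps and tends to zero. By optional stopping it reaches $e^{\rho\theta}$ with probability $e^{-\rho\theta}=(t^*/t)^\theta$.

Finally, for $n\ge2k+4$ we have $p_{n-2}(t/n)\le\Pr[N(1)=k]\le t^ke^{-t/2}$. Dominated convergence in (12), together with (9), gives (5). □

### 7.4 The Factor Two

We use the following theorem of Jogdeo and Samuels [9]: if a sum of independent Bernoulli variables has an integer mean, then that mean is a median. By monotonicity, such a sum is at least $k$ with probability at least $1/2$ when its mean is at least $k$. It is at least $k$ with probability at most $1/2$ when its mean is at most $k-1$.

PROOF OF THEOREM 3. By reflection, it suffices to treat upper tails in (i) and (ii).

(i) Run the leader rule to completion from a grid input $x$. Only one weight moves at a time, so the product of any fixed set of weights is a martingale. The final weights lie in $\{0,1\}$, and are therefore independent with means $x_i$. Their sum has the law of $N_x$.

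The same reasoning applies conditionally from the first time that the total is at least $k$. From there, the final total is at least $k$ with probability at least $1/2$. Thus $P_{kM}(Mx)\le2\Pr[N_x\ge k]$. Lemma 4 and Theorem 1 extend this to every input and every pipeline.

(ii) If $|x|\ge k-2$, there is nothing to prove. Otherwise the total is below $k-1$ when it first reaches or passes $k-2$. From there, the final total is at least $k$ with probability at most $1/2$. Every path that ends at $k$ or above makes this passage, so the passage has probability at least $2\Pr[N_x\ge k]$.

(iii) Apply (i) and (ii) to the constant vectors in (9). Then $N_x$ is binomial and converges in law to $\Pi_m$. □

## 8. REFERENCES

[1] V. Bentkus. On Hoeffding's inequalities. *Ann. Probab.*, 32(2):1650–1673, 2004.

[2] E. Cohen, G. Cormode, and N. Duffield. Structure-aware sampling: Flexible and accurate summarization. arXiv:1102.5146, 2011.

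[3] E. Cohen, N. Duffield, H. Kaplan, C. Lund, and M. Thorup. Stream sampling for variance-optimal estimation of subset sums. arXiv:0803.0473, 2008.

[4] E. Cohen, N. Duffield, C. Lund, and M. Thorup. Confident estimation for multistage measurement sampling and aggregation. In *Proc. ACM SIGMETRICS*, 2008.

[5] J.-C. Deville and Y. Tillé. Unequal probability sampling without replacement through a splitting method. *Biometrika*, 85(1):89–101, 1998.

[6] L. E. Dubins and L. J. Savage. *How to Gamble If You Must*. McGraw-Hill, 1965.

[7] N. Duffield, C. Lund, and M. Thorup. Flow sampling under hard resource constraints. In *Proc. ACM SIGMETRICS/Performance*, pages 85–96, 2004.

[8] D. Freedman. Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product. *Ann. Probab.*, 1(6):910–925, 1973.

[9] K. Jogdeo and S. M. Samuels. Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. *Ann. Math. Statist.*, 39(4):1191–1195, 1968.

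[10] R. Kyng, J. Pachocki, R. Peng, and S. Sachdeva. A framework for analyzing resparsification algorithms. In *Proc. ACM-SIAM SODA*, 2017.

[11] A. Mandelbaum, L. A. Shepp, and R. J. Vanderbei. Optimal switching between a pair of Brownian motions. *Ann. Probab.*, 18(3):1010–1033, 1990.

[12] A. Mandelbaum and R. J. Vanderbei. Brownian bandits. DIMACS Technical Report 93-74, 1993.

[13] T. Y. Simchi, Y. Kochman, and O. Sabag. Yes, follow the leader! On optimal Gaussian scanning. arXiv:2612.45534.

[14] J. Storopoli. Sharp tail bounds for adapted sums in terms of their compensators. arXiv:2612.33035, 2026.

[15] M. Thorup. Confidence intervals for priority sampling. In *Proc. ACM SIGMETRICS/Performance*, pages 252–263, 2006.

[16] R. J. Vanderbei. Optimal switching among several Brownian motions. *SIAM J. Control Optim.*, 30, 1992.
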